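# Steepness and Global Convergence of the SQP-Method for Linearly Constrained Maximum Likelihood Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized linear models with natural link and linear restrictions can be fitted by a sequence of quadratic programs (SQP) with step halving. The usual convergence proofs need level sets that avoid the boundary of the natural parameter space. This fails already for inverse Gaussian regression. We determine the univariate exponential families in which the method converges for every design, data set, set of linear restrictions and feasible interior starting point, provided the estimate exists as an interior point. They are exactly the steep families. In each non-steep univariate family the method can fail in a $2\times2$ layout, from an open set of starting points and for all stepsizes. For bivariate responses steepness is not sufficient, even if the parameter space is a half-plane. One additional inequality in the line search restores convergence for steep families of any dimension.

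**Key Words:** Generalized linear models (GLM), steep exponential family, restricted ML-estimation, SQP-method, Armijo-Goldstein rule, global convergence, third order cumulant.

## 1 Restricted ML-estimation in Non-Regular Exponential Families

[Kredler (1996)] computes linearly restricted ML-estimates by an SQP-version of Newton's method. He proves global convergence under uniform convexity on a level set, and verifies this hypothesis for likelihoods defined on the whole space. He remarks that the $\Gamma$-distribution and related cases can be included with some care. We ask exactly which families can be included.

Let $\nu$ be a measure on $\mathbb R^q$ that is not concentrated on a hyperplane, and let

$$d(\theta)=\log\int \exp(y^T\theta)\,\nu(dy).\tag{1}$$

The interior $\Theta$ of $\{d<\infty\}$ is assumed non-empty. The function $d$ is lower semicontinuous and strictly convex where finite. On $\Theta$ it is analytic with positive definite Hessian; see [Barndorff-Nielsen (1978)]. The family is called **regular** if $d=\infty$ outside $\Theta$. It is called **steep** if

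$$\|\nabla d(\theta)\|\to\infty\quad\text{whenever }\theta\in\Theta\text{ tends to a boundary point of }\Theta.\tag{2}$$

Regular families are steep. The inverse Gaussian family, $d(\theta)=-\sqrt{-2\theta}$, is steep but not regular. The family with densities proportional to $y^{-3}e^{\theta y}$ on $y>1$ is not steep.

A GLM with natural link has parameters $\theta_t=Z_tx$, $t=1,\dots,T$, where the stacked design matrix has rank $p$. We have to minimize

$$F(x)=\sum_{t=1}^T\{d(Z_tx)-y_t^TZ_tx\}\quad\text{on}\quad R=\{x\in\mathbb R^p\mid Ax\le b\}.\tag{3}$$

Let $D=\{x\mid Z_tx\in\Theta\text{ for all }t\}$. We say that **the estimate exists** if $F$ has a minimizer $\hat x$ on $R\cap D$. By convexity $\hat x$ is then the only minimizer on $R$, so the level sets $N_0=\{x\in R\mid F(x)\le F(x_0)\}$ are compact.

In a regular family $N_0\subset D$, and the classical theory applies; see [Levitin & Polyak (1966)], [Dunn (1980)] and [Kredler (1996)]. Otherwise $N_0$ may contain boundary points of $D$, and nothing in the line search keeps the iterates away from them. This case is excluded by the closed level set assumption of [Boyd & Vandenberghe (2004)], section 9.1. For steep families it also violates the Hessian stability condition of [Karimireddy, Stich & Jaggi (2018)]. [Giordan et al. (2014)] treat natural link GLM's with modified search directions of Levenberg-Marquardt type.

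Convexity alone does not settle the matter. [Mascarenhas (2008)] and [Jarre & Toint (2016)] construct line search Newton sequences with non-stationary limits. For mirror descent, steep functions lead to the pathologies described in [Bolte & Pauwels (2020)] and [Chen, Li & So (2024)].

Our main result, theorem 2.4, is that the unmodified algorithm converges in every steep family with $q=1$, whenever the estimate exists. Nothing is assumed about the tails of $\nu$, the growth rate in (2), or the active constraints. The proof rests on an inequality between the first three cumulants. Section 3 shows that steepness, the restriction $q=1$ and the fact that $d$ is a cumulant function are all needed.

## 2 SQP-Algorithm, Convergence Properties

In this section the estimate is assumed to exist. We write $F_j$, $g_j$, $G_j$ for the value, gradient and Hessian of $F$ at $x_j$, and $Q_j(s)=-g_j^Ts+\frac12s^TG_js$. The letters $c,C$ denote positive constants that do not depend on $j$.

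**Algorithm SQP**

*Step 0:* Choose $x_0\in R\cap D$ and $0<\delta<\frac12$.

*Step 1:* Compute $s_j=\arg\min\{Q_j(s)\mid x_j-s\in R\}$. If $s_j=0$, stop.

*Step 2:* Let $\sigma_j$ be the largest $\sigma\in\{1,\frac12,\frac14,\dots\}$ with

$$x_j-\sigma s_j\in D\quad\text{and}\quad F_j-F(x_j-\sigma s_j)\ge\delta\sigma\,g_j^Ts_j.\tag{4}$$

*Step 3:* Put $x_{j+1}=x_j-\sigma_js_j$ and repeat from Step 1.

The algorithm stops only at $\hat x$, so we consider infinite sequences. The optimality condition of Step 1 is

$$(g_j-G_js_j)^T(x-x_j+s_j)\ge0\quad\text{for all }x\in R.\tag{5}$$

With $x=x_j$ it gives $g_j^Ts_j\ge s_j^TG_js_j$. Further, for $x\in R$ and $0\le\sigma\le1$,

$$(g_j-\sigma G_js_j)^T(x_j-\sigma s_j-x)\le(1-\sigma)\big(g_j^T(x_j-x)-\sigma s_j^TG_js_j\big),\tag{6}$$

because the two sides differ by $\sigma$ times the left side of (5).

The first lemma is classical, cf. [Dunn (1980)].

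**Lemma 2.1 (Interior Cluster Points)**

*If $\{x_j\}$ has a cluster point in $D$, then $x_j\to\hat x$. Ultimately $\sigma_j=1$, and the rate is quadratic.*

**Proof:**
The search direction $s(x)$ is continuous on $R\cap D$. Near a point with $s(x)\neq0$ the stepsize and the decrease of $F$ are bounded away from zero. As $F$ is bounded below, the cluster point has $s(x)=0$ and equals $\hat x$. Then $F_j\downarrow F(\hat x)$, which forces $x_j\to\hat x$.

Put $\tilde x_j=x_j-s_j$. Adding $\nabla F(\hat x)^T(\tilde x_j-\hat x)\ge0$ to (5) with $x=\hat x$ yields

$$(\tilde x_j-\hat x)^TG_j(\tilde x_j-\hat x)\le\big(\nabla F(\hat x)-g_j-G_j(\hat x-x_j)\big)^T(\tilde x_j-\hat x).$$

Hence $\|\tilde x_j-\hat x\|\le C\|x_j-\hat x\|^2$. Finally $F_j-F(\tilde x_j)\ge(\frac12-o(1))g_j^Ts_j$ by Taylor expansion, so the unit step is accepted. □

### 2.1 Cumulants and Quadratic Programs near the Boundary

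**Lemma 2.2 (Cumulant Inequality)**

*Let $q=1$, let the family be steep, and let $\bar\theta$ be a finite endpoint of $\Theta$ with $d(\bar\theta)<\infty$. With the sign that points into $\Theta$, put*

$$h(u)=d(\bar\theta\pm u)-d(\bar\theta)-\tfrac12u^2,\qquad m=-h',\qquad w=h''.$$

*As $u\downarrow0$ we have $h\to0$, $m\to\infty$, $w\to\infty$ and $m^2/w\to0$. For all sufficiently small $u,v>0$,*

$$m(v)\ge m(u)-w(u)(v-u),\tag{7}$$

$$m(v)\ge\tfrac14m(u)+\tfrac12\big(m(u)-w(u)(v-u)\big),\tag{8}$$

$$-h(u)\ge u\,m(u)+\tfrac12u^2w(u).\tag{9}$$

**Proof:**
After reflecting and tilting $\nu$, we may assume that $\bar\theta=0$ is the right endpoint and that $\nu$ is a probability measure. Dominated convergence gives $h\to0$. Let $\kappa_i$ be the cumulants at $\theta=-u$. Then $m=\kappa_1+u$, $w=\kappa_2-1$ and $m''=\kappa_3$.

Put $M_i=\int_{y>0}y^ie^{-uy}\nu(dy)$. The corresponding integrals over $y\le0$ stay bounded, so the $i$-th moment is $(1+o(1))M_i+O(1)$. Steepness gives $M_1\to\infty$. By the Cauchy-Schwarz inequality, for every $a>0$,

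$$M_1\le a+\big(M_2\,\nu(y>a)\big)^{1/2}\qquad\text{and}\qquad M_2^2\le M_1M_3.$$

The first bound shows $M_1^2=o(M_2)$. The second then shows $M_1M_2=o(M_3)$. Hence $\kappa_i\sim M_i\to\infty$ for $i=1,2,3$. This proves the limit statements, and also

$$\liminf_{u\downarrow0}\ m\,m''/w^2\ge1.$$

Thus $m$ and $\sqrt m$ are convex near $0$. The tangent inequality for $m$ is (7), and its integral over $0<v<u$ is (9).

For (8) let $r=\sqrt{m(v)/m(u)}$ and $\zeta=w(u)(v-u)/m(u)$. Convexity of $\sqrt m$ gives $r\ge1-\zeta/2$. Therefore $r^2\ge r-\frac14\ge\frac14+\frac12(1-\zeta)$. □

Next let $\bar x\in R$, let $U$ be a matrix, and put $u(x)=U(x-\bar x)$. The set $K=u(R)$ is a polyhedron containing $0$. For a quadratic function $P$ with positive definite Hessian and for $v\in K$, let $x_P(v)$ minimize $P$ on $\{x\in R\mid u(x)=v\}$. The function

$$V_P(v)=P(x_P(v))-P(x_P(0))\tag{10}$$

is convex on $K$. The following lemma is a standard type of sensitivity estimate.

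**Lemma 2.3 (Optimal Value Function)**

*Let $P,P'$ range over a compact convex set of such quadratic functions, and $v,v'$ over a bounded subset of $K$. Then, in any norm on the coefficients,*

$$|V_P(v)-V_P(v')|\le C\|v-v'\|,\qquad|V_{P'}(v)-V_P(v)|\le C\|P'-P\|\,\|v\|.$$

**Proof:**
The feasible set is Lipschitz in $v$ for the Hausdorff distance, by [Hoffman (1952)]. Hence $x_P(\cdot)$ is continuous.

Choose a maximal linearly independent set among the rows of $U$ and the active rows of $A$. By the Kuhn-Tucker conditions, $x_P(v)$ minimizes $P$ subject to these rows as equations. So $x_P(\cdot)$ is a continuous selection from finitely many affine maps, whose slopes are bounded uniformly in $P$. It follows that $\|x_P(v)-x_P(v')\|\le C\|v-v'\|$. Since $x_P(0)$ is bounded, the first claim follows.

Let $P_\tau=P+\tau(P'-P)$. The minimum value of $P_\tau$ has the derivative $(P'-P)(x_{P_\tau}(v))$ with respect to $\tau$. Thus

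$$V_{P'}(v)-V_P(v)=\int_0^1\big[(P'-P)(x_{P_\tau}(v))-(P'-P)(x_{P_\tau}(0))\big]\,d\tau,$$

which gives the second claim. □

### 2.2 Steep Univariate Families

**Theorem 2.4 (Global Convergence)**

*Let $q=1$, let the family be steep, and let the estimate exist. Then algorithm SQP converges to $\hat x$ from every $x_0\in R\cap D$. Ultimately $\sigma_j=1$, and the rate is quadratic.*

The proof compares two positive quantities $\Phi_j$ and $E_j$, both of which vanish at a supposed boundary limit. In a damped step $\Phi_j$ essentially shrinks by at least the factor $1-\sigma_j$, and $E_j$ by at most that factor. Their ratio will force $\sum\sigma_j<\infty$, and then $E_j$ cannot tend to zero.

**Proof:**
By lemma 2.1 and the compactness of $N_0$, it suffices to exclude a cluster point $\bar x\in\partial D$. Suppose there is one. Then $\bar F:=F(\bar x)$ is finite.

Let $J$ be the set of those $t$ for which $Z_t\bar x$ is an endpoint of $\Theta$. For $t\in J$ let $u_t(x)=\pm Z_t(x-\bar x)$, with the sign that makes it positive on $D$. Collect these functions in $u(x)=U(x-\bar x)$. With the functions $h_t,m_t,w_t$ of lemma 2.2, we have near $\bar x$

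$$F(x)=f(x)+\sum_{t\in J}h_t(u_t(x)).$$

Here $f$ is analytic in a full neighbourhood of $\bar x$. It contains the term $\frac12\|u(x)\|^2$, so $\nabla^2f(\bar x)$ is positive definite by the rank assumption. Since $F$ is continuous on $\overline D$ near $\bar x$, we have $F_j\downarrow\bar F$.

From now on $u_j$ denotes the vector $u(x_j)$. Further, $m_j$ is the vector of the $m_t$ and $W_j$ is the diagonal matrix of the $w_t$, both taken at $u_j$. Thus

$$g_j=\nabla f(x_j)-U^Tm_j,\qquad G_j=\nabla^2f(x_j)+U^TW_jU.$$

We also put

$$e_j=x_j-\bar x,\qquad\Phi_j=g_j^Te_j,\qquad\Delta_j=-Us_j,\qquad\varepsilon_j=\|x_{j+1}-x_j\|.$$

*(a) The path has finite length.* Let $x_j$ lie in a small ball $B$ around $\bar x$. Taylor expansion of $f$ and (9) give

$$\Phi_j\ge F_j-\bar F+\tfrac14e_j^TG_je_j.\tag{11}$$

The vector $e_j/4$ is feasible in Step 1. Hence

$$g_j^Ts_j\ge-Q_j(s_j)\ge-Q_j(e_j/4)\ge\Phi_j/8\ge(F_j-\bar F)/8.$$

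Also $g_j^Ts_j\ge c\|s_j\|^2$. With (4) we obtain

$$\sqrt{F_j-\bar F}-\sqrt{F_{j+1}-\bar F}\ \ge\ \frac{\delta\sigma_jg_j^Ts_j}{2\sqrt{F_j-\bar F}}\ \ge\ c\,\varepsilon_j.$$

We sum this inequality as in [Absil, Mahony & Andrews (2005)], beginning with an iterate sufficiently close to $\bar x$. It follows that the sequence never leaves $B$ again, and that

$$\sum\varepsilon_j<\infty,\qquad x_j\to\bar x.\tag{12}$$

All further statements refer to large $j$. The entries of $m_j$ and the diagonal entries of $W_j$ tend to infinity.

*(b) An upper bound for $\Phi_{j+1}$.* By (7), componentwise,

$$m_{j+1}\ge m_j-\sigma_jW_j\Delta_j.\tag{13}$$

Multiply by $u_{j+1}>0$ and expand $\nabla f$. This gives

$$\Phi_{j+1}\le(g_j-\sigma_jG_js_j)^Te_{j+1}+C\varepsilon_j^2\|e_{j+1}\|.$$

By (11), $\varepsilon_j\|e_{j+1}\|\le(\|e_j\|+\|e_{j+1}\|)\|e_{j+1}\|\le C(\Phi_j+\Phi_{j+1})$. So (6) with $x=\bar x$ yields

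$$(1-C\varepsilon_j)\Phi_{j+1}\le(1-\sigma_j+C\varepsilon_j)\Phi_j-\sigma_j(1-\sigma_j)s_j^TG_js_j.\tag{14}$$

*(c) The quantity $E_j$.* Let $P_j$ be the quadratic Taylor polynomial of $f$ at $x_j$, and let $V_j=V_{P_j}$ as in (10). Lemma 2.3 applies, and $\|P_{j+1}-P_j\|\le C\varepsilon_j$. Define

$$E_j=m_j^Tu_j-V_j(u_j).$$

We have $|V_j(u_j)|\le C\|u_j\|=o(m_j^Tu_j)$. Together with (9) this shows

$$E_j=(1+o(1))\,m_j^Tu_j>0,\qquad\|u_j\|=o(E_j),\qquad E_j\to0.\tag{15}$$

Put $\tilde u_j=u_j+\Delta_j$. By Step 1 this vector minimizes

$$V_j(v)-m_j^T(v-u_j)+\tfrac12(v-u_j)^TW_j(v-u_j)$$

on $K$. Consequently

$$V_j(v)-V_j(\tilde u_j)\ge(m_j-W_j\Delta_j)^T(v-\tilde u_j)\quad\text{for all }v\in K.\tag{16}$$

The choices $v=0$ and $v=u_j$ give

$$(m_j-W_j\Delta_j)^T\tilde u_j\ge V_j(\tilde u_j),\qquad m_j^T\tilde u_j-V_j(\tilde u_j)\ge E_j.\tag{17}$$

From $Q_j(s_j)\le0$ we get $\frac12\Delta_j^TW_j\Delta_j\le m_j^T\Delta_j+C$. Since $m_t^2/w_t\to0$, the numbers $\Delta_j^TW_j\Delta_j$ are bounded. Hence $\Delta_j\to0$ and $\tilde u_j\to0$.

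Near $0$ the polyhedron $K$ coincides with a convex cone. So $v=\tilde u_j+u_j$ is admissible in (16), and

$$\Delta_j^TW_ju_j\ge m_j^Tu_j-C\|u_j\|\ge E_j/2.$$

By (11), $u_j^TW_ju_j\le4\Phi_j$. The Cauchy-Schwarz inequality now yields

$$s_j^TG_js_j\ge\Delta_j^TW_j\Delta_j\ge\frac{E_j^2}{16\,\Phi_j}.\tag{18}$$

*(d) Lower bounds for $E_{j+1}$.* Write $\sigma=\sigma_j$. By (13) and (17),

$$\begin{aligned}m_{j+1}^Tu_{j+1}&\ge(m_j-\sigma W_j\Delta_j)^T(u_j+\sigma\Delta_j)\\&=(1-\sigma)m_j^Tu_j+\sigma(m_j-W_j\Delta_j)^T\tilde u_j+\sigma(1-\sigma)\Delta_j^TW_j\Delta_j\\&\ge(1-\sigma)m_j^Tu_j+\sigma V_j(\tilde u_j).\end{aligned}$$

By lemma 2.3, the convexity of $V_j$ and (15),

$$V_{j+1}(u_{j+1})\le V_j(u_{j+1})+C\varepsilon_j\|u_{j+1}\|\le(1-\sigma)V_j(u_j)+\sigma V_j(\tilde u_j)+\varepsilon_jE_{j+1}.$$

Subtraction gives

$$(1+\varepsilon_j)E_{j+1}\ge(1-\sigma_j)E_j.\tag{19}$$

For a unit step this says nothing, and we use (8) instead. In that case $\tilde u_j=u_{j+1}>0$, so $|V_j(\tilde u_j)|=o(m_j^T\tilde u_j)$. From (8) and (17) we get

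$$m_{j+1}^Tu_{j+1}\ge\tfrac14m_j^T\tilde u_j+\tfrac12V_j(\tilde u_j)\ge(\tfrac14-o(1))E_j.$$

Hence

$$E_{j+1}\ge E_j/5\quad\text{if }\sigma_j=1.\tag{20}$$

*(e) The contradiction.* Let $\rho_j=\Phi_j/E_j>0$. Insert (18) into (14) and divide by (19) or (20). The result is

$$\rho_{j+1}\le(1+C\varepsilon_j)\rho_j-\frac{\sigma_j}{16\rho_j}\quad\text{if }\sigma_j\le\tfrac12,\qquad\rho_{j+1}\le C\varepsilon_j\rho_j\quad\text{if }\sigma_j=1.\tag{21}$$

By (12) the $\rho_j$ are bounded.

Suppose there are infinitely many unit steps. Then (21) and (12) imply $\rho_j\to0$. But at every unit step (11), (4) and (18) give

$$\Phi_j\ge F_j-F_{j+1}\ge\frac{\delta E_j^2}{16\Phi_j},$$

that is, $\rho_j^2\ge\delta/16$. So ultimately $\sigma_j\le\frac12$.

Summing the first inequality in (21) now shows $\sum\sigma_j<\infty$. By (19) and (12), $E_j$ is bounded away from zero. This contradicts (15). □

**Remark:**

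1. The proof never compares the functions $h_t$ of different observations, and the $y_t$ may be arbitrary real numbers. So each observation may have its own steep family, a positive weight and an offset.

2. The function $u\log u$, with $u=-\theta$, is the cumulant function of a maximally skewed stable law of index one. Thus the theorem also covers entropy maximization in the primal variables under linear equations and inequalities, from any positive feasible point.

### 2.3 A Safeguard for Multivariate Families

Fix $M>0$ and put $\Psi(x)=\nabla F(x)^T(x-x_0)$. **Algorithm SQP\*** is algorithm SQP with the additional requirement

$$\Psi(x_j-\sigma s_j)\le M\tag{22}$$

in Step 2. The test costs one directional derivative.

**Theorem 2.5 (Safeguarded Stepsize)**

*Let $q$ be arbitrary, let the family be steep, and let the estimate exist. Then algorithm SQP\* is well defined and converges to $\hat x$ from every $x_0\in R\cap D$. Ultimately $\sigma_j=1$, and the rate is quadratic.*

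**Proof:**
Choose $r>0$ such that the closed balls of radius $r$ around the points $Z_tx_0$ lie in $\Theta$. For $\theta\in\Theta$ and $\theta'$ in such a ball, convexity gives

$$\nabla d(\theta)^T(\theta-Z_tx_0)\ge\nabla d(\theta)^T(\theta'-Z_tx_0)+d(\theta)-d(\theta').$$

Maximizing the first term on the right, we find $\Psi(x)\ge r\sum_t\|\nabla d(Z_tx)\|-C$ on $N_0\cap D$. By (2), the set $S=\{x\in N_0\cap D\mid\Psi(x)\le M\}$ is a compact subset of $D$. It contains $x_0$.

For $x_j\in S$ and uniformly small $\sigma$, condition (4) holds. For such $\sigma$, inequality (6) with $x=x_0$ gives

$$\Psi(x_j-\sigma s_j)\le(1-\sigma)\Psi(x_j)+C\sigma^2.$$

This is at most $M$ if $\sigma\le M/C$. So the iterates stay in $S$, and the stepsizes are bounded away from zero.

The proof of lemma 2.1 now gives $x_j\to\hat x$. Optimality implies $\Psi(\hat x)\le0<M$. Hence (22) is ultimately inactive, and the local statements carry over. □

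## 3 Models in which the Algorithm Fails

### 3.1 Non-Steep Families

Here the search directions drive the iterates against the boundary. The mechanism resembles the jamming of interior point methods in [Wächter & Biegler (2000)].

**Theorem 3.1 (Necessity of Steepness)**

*Let the family be non-steep. Then there are a model (3) with four groups of $n$ observations, a true parameter in $R\cap D$, and a non-empty relatively open set of starting points in $R\cap D$ with the following property. With probability tending to one as $n\to\infty$, the estimate exists, but from each of these starting points the iterates converge to a point other than $\hat x$. This holds for all positive stepsizes that keep the iterates in $D$.*

*For $q=1$ the model is the additive $2\times2$ layout without restrictions.*

**Proof:**
Let first $q=1$. We may assume that $\Theta$ has a finite right endpoint $\bar\theta$ at which $\mu=d'$ has a finite limit $\mu(\bar\theta)$. The four cell parameters satisfy $\theta_1=\theta_2+\theta_3-\theta_4$. Denote the cell means by $\bar y_t$, and put

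$$w_t=d''(\theta_t),\qquad r_t=\frac{\bar y_t-\mu(\theta_t)}{w_t},\qquad a=r_2+r_3-r_4,\qquad S=\sum_{t=2}^4\frac1{w_t}.$$

The Newton increment $\Delta$ minimizes $\sum w_t(\Delta_t-r_t)^2$ subject to $\Delta_1=\Delta_2+\Delta_3-\Delta_4$. Hence

$$\Delta_1=\frac{H}{1+w_1S},\qquad H:=S\big(\bar y_1-\mu(\theta_1)\big)+a,\tag{23}$$

and $|\Delta_t-r_t|\le|\Delta_1-a|$ for $t\ge2$. The function $H$ is continuous in $(\theta,\bar y)$ up to $\theta_1=\bar\theta$, as long as $\theta_2,\theta_3,\theta_4\in\Theta$.

We look for a boundary point with $H>0$. For small $\alpha>0$ let

$$\theta^\circ=(\bar\theta,\ \bar\theta-\alpha,\ \bar\theta-\alpha,\ \bar\theta-2\alpha),\qquad k(\alpha)=\frac{d'''(\bar\theta-\alpha)}{d''(\bar\theta-\alpha)}.$$

Take $\bar y_t=\mu(\theta^\circ_t+\eta e_t)$ with $e=(0,1,-1,0)$ or $e=(0,1,1,2)$. At $\theta^\circ$ we then obtain, respectively,

$$H=\eta^2k(\alpha)+O(\eta^3)\qquad\text{or}\qquad H=\eta^2\big(k(\alpha)-2k(2\alpha)\big)+O(\eta^3).$$

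One of the two coefficients is positive for a suitable $\alpha$. Suppose not. The analytic function $k$ does not vanish identically, since the family is not normal. So $k(\alpha)<0$ for some small $\alpha$, and $k(2^{-i}\alpha)\le2^ik(\alpha)\to-\infty$.

But $k$ is bounded below near $0$. Indeed, the variance stays away from zero, because the distributions converge to the non-degenerate one at $\bar\theta$. The third central moment is bounded below, because the means and the exponential moments of the left tail stay bounded.

Fix $\alpha,e,\eta$ with $H>0$. As true parameter choose an interior point $\theta^*$ of the model close to $\theta^\circ+\eta e$. By continuity, $H\ge c$ for $\theta$ in a ball $B$ around $\theta^\circ$ and for $\bar y$ near $(\mu(\theta_t^*))_t$. For such $\bar y$ the estimate exists by the implicit function theorem. By the law of large numbers, the probability of such $\bar y$ tends to one.

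On $B\cap D$ we have $\|\Delta\|\le C$ and $\Delta_1\ge c/(1+w_1)$. In particular $B$ does not contain the estimate. Further, $w_1\le C(1+\omega(\theta_1))$ with

$$\omega(\tau)=\int_{y>0}y^2e^{\tau y}\,\nu(dy).$$

This function is increasing. It is integrable up to $\bar\theta$, because $\mu(\bar\theta)<\infty$.

Let $\tau_j$ be the value of $\theta_1$ at the $j$-th iterate. While the iterates remain in $B$, the $\tau_j$ increase and

$$\sigma_j\le C\big(1+\omega(\tau_j)\big)(\tau_{j+1}-\tau_j)\le C\int_{\tau_j}^{\tau_{j+1}}(1+\omega).$$

So the length of the path is at most $C\int_{\tau_0}^{\bar\theta}(1+\omega)$. For starting points close to $\theta^\circ$ the iterates therefore stay in $B$ and converge there.

Now let $q$ be arbitrary. By lemma 26.2 of [Rockafellar (1970)], the failure of (2) means that the derivative of $d$ stays bounded along some segment from $\Theta$ to its boundary. On the line through this segment, $d$ is the cumulant function of a non-steep univariate family. Take $x=(\theta_1,\dots,\theta_4)$. Let $R$ be given by the linear equations that put all $\theta_t$ on this line and impose $\theta_1=\theta_2+\theta_3-\theta_4$. Then the univariate result applies. □

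**Corollary 3.2 (Characterization)**

*Call an algorithm reliable for a family if it converges to $\hat x$ for every problem (3) whose estimate exists and for every $x_0\in R\cap D$.*

1. *For $q=1$, algorithm SQP is reliable if and only if the family is steep.*
2. *For arbitrary $q$, some stepsize rule makes the SQP-directions reliable if and only if the family is steep.*

For example, consider the power variance functions $\mu^\kappa$; see [Jørgensen (1997)]. The algorithm is reliable for $\kappa=0$ and $\kappa\ge1$, including the non-regular range $\kappa>2$. It is not reliable for $\kappa<0$.

### 3.2 A Steep Bivariate Family

Let $N$ be a large integer. Let $\nu$ have the masses $10^{-k}$ at $(N^k,N^{2k})$, $k\ge1$, and the masses $n^{-2}$ at $(0,n)$, $n\ge1$. Then $d=\log L$ with

$$L(\theta)=\sum_{k\ge1}10^{-k}e^{\xi_k}+\Lambda(\theta_2),\qquad\xi_k=N^k\theta_1+N^{2k}\theta_2,\qquad\Lambda(\theta_2)=\sum_{n\ge1}\frac{e^{n\theta_2}}{n^2}.$$

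Here $\Theta$ is the half-plane $\theta_2<0$.

The family is steep. To see this, let $\theta$ tend to a boundary point. If $L\to\infty$, every finite set of atoms loses its probability, so the mean of the second component tends to infinity. If $L$ stays bounded, this mean is at least $\Lambda'/L\to\infty$.

**Theorem 3.3 (Failure for $q=2$)**

*Let $N$ be sufficiently large, and let $F(\theta)=d(\theta)-\bar y^T\theta$ belong to an i.i.d. sample for which the estimate exists. Then there is a starting point from which the unrestricted algorithm SQP takes only unit steps and converges to the non-optimal boundary point $0$.*

**Proof:**
On the parallelogram

$$B_k=\{\,|\xi_k-1|\le\tfrac14,\ |\xi_{k+1}-2|\le\tfrac12\,\}$$

we use the coordinates $\alpha=\xi_k$ and $\beta=\xi_{k+1}$. Then

$$\xi_{k+i}=N^i\,\frac{N^2\alpha-\beta}{N^2-N}-N^{2i}\,\frac{N\alpha-\beta}{N^2-N}.$$

In particular $-\theta_2$ is of exact order $N^{-2k-1}$. So $B_k\subset\Theta$, and $B_k$ shrinks to $0$.

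For $i\le-1$, both $\xi_{k+i}$ and its gradient are $O(N^i)$. For $i\ge2$, we have $\xi_{k+i}\le-N^{2i-1}/4$, and the gradient is $O(N^{2i})$. Moreover $\Lambda'=O(\log(1/|\theta_2|))$ and $\Lambda''\le1/|\theta_2|$. Therefore the gradient and Hessian of $10^kL$ differ from those of $e^\alpha+e^\beta/10$ by $O(1/N)$, uniformly in $k$.

On $B_k$ the function $L$ lies between absolute positive constants. So for $k\ge k_0(N,\bar y)$ the terms caused by the logarithm and by $\bar y$ are negligible as well, and

$$10^kL\,\nabla F=\big(e^\alpha,\tfrac1{10}e^\beta\big)+O(1/N),\qquad10^kL\,\nabla^2F=\operatorname{diag}\big(e^\alpha,\tfrac1{10}e^\beta\big)+O(1/N).$$

In these coordinates the search direction is thus $s(\theta)=(1,1)+O(1/N)$.

Any $\theta'\in B_{k+1}$ has $\xi_k=O(1/N)$ and $|\xi_{k+1}-1|\le\frac14$. Hence $\theta\mapsto\theta'+s(\theta)$ maps $B_k$ continuously into itself. By Brouwer's theorem there is a $\theta\in B_k$ with $\theta-s(\theta)=\theta'$. Backward induction and compactness now give a point of $B_{k_0}$ whose full Newton iterates lie in $B_{k_0+1},B_{k_0+2},\dots$

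It remains to check (4) for such a step from $\theta$ to $\theta'$. The estimates above and $\log(L/L')\ge(L-L')/L$ give

$$10^kL(\theta)\big(F(\theta)-F(\theta')\big)\ge(1-e^{-1})\big(e^\alpha+\tfrac1{10}e^\beta\big)-\tfrac1{100}e^{5/2}-O(1/N).$$

On the other hand, $10^kL(\theta)\nabla F^Ts=e^\alpha+\frac1{10}e^\beta+O(1/N)$. As $\alpha\ge\frac34$, the quotient is at least

$$1-e^{-1}-e^{7/4}/100-O(1/N)>\tfrac12>\delta.$$

So every unit step is accepted. □

### 3.3 Steep Functions that are not Cumulant Functions

**Proposition 3.4**

*There are steep functions $h_t\in C^\infty(0,\infty)$ with $h_t''>0$ such that*

$$F(a,b,v)=\tfrac12v^2+a+b+h_1(a)+h_2(b)+h_3(a+4b)+h_4(4a+b)$$

*has an interior minimizer, but algorithm SQP converges to a boundary point from some starting point.*

**Proof:**
Let $\epsilon=1/200$. For $j\ge j_0$ we prescribe $\sigma_j=2^{-\lceil j/4\rceil}$ and

$$(a_j,b_j)=2^{-j}(1,\epsilon)\quad(j\text{ even}),\qquad(a_j,b_j)=2^{-j}(\epsilon,1)\quad(j\text{ odd}).$$

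For each $t$ the resulting arguments of $h_t$ are distinct and accumulate only at $0$. We take $m_t=-h_t'$ equal to $u^{-1/2}$ at these arguments and within a factor two of $u^{-1/2}$ everywhere. The values $w_t=h_t''>0$ at these arguments can still be chosen freely. Such an $F$ is steep and coercive, so it has an interior minimizer.

Let $z_1,\dots,z_4$ be $(1,0),(0,1),(1,4),(4,1)$, and let $\Delta=(a_{j+1}-a_j,\,b_{j+1}-b_j)/\sigma_j$. This is the Newton increment in $(a,b)$ if

$$\sum_tw_t(z_t^T\Delta)z_t=\sum_tm_tz_t-(1,1).$$

For even $j$ we have $z_2^T\Delta>0$ and $z_3^T\Delta>0$. The right side equals

$$(m_1+m_3+4m_4-1)\,z_3+(m_2-4m_1-15m_4+3)\,z_2,$$

and both coefficients are positive. So for small $w_1,w_4>0$ the equation has a solution with $w_2,w_3>0$. The case of odd $j$ is symmetric.

Every stepsize of at least $2\sigma_j$ leaves the domain. Starting from $v_{j_0}=1$, the numbers $v_{j+1}=(1-\sigma_j)v_j$ stay away from zero. Both $F_j-F_{j+1}$ and $\sigma_jg_j^Ts_j$ equal $\sigma_jv_j^2+O(2^{-j/2})$. Hence $\sigma_j$ satisfies (4) if $j_0$ is large, and the algorithm produces the prescribed sequence. □

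## 4 Conclusion

For univariate responses with natural link, steepness is the exact condition under which the SQP-method can be relied upon to find an existing estimate. In particular, inverse Gaussian and positive stable regression need no bounds on the parameters beyond halving a step that leaves the domain. For steep multivariate families the test (22) gives the same guarantee. For non-steep families no choice of stepsizes does.

Two questions remain open. Theorem 2.4 does not bound the number of iterations spent near the boundary. Theorem 3.3 gives exceptional starting points, and we do not know whether they can fill an open set when $\Theta$ is a half-plane.

## References

[Absil, Mahony & Andrews (2005)] Absil P.-A., Mahony R. and Andrews B.: Convergence of the iterates of descent methods for analytic cost functions. SIAM J. Optim. **16**, 531-547.

[Barndorff-Nielsen (1978)] Barndorff-Nielsen O.: Information and exponential families in statistical theory. Wiley, Chichester.

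[Bolte & Pauwels (2020)] Bolte J. and Pauwels E.: Curiosities and counterexamples in smooth convex optimization. arXiv:2001.07999.

[Boyd & Vandenberghe (2004)] Boyd S. and Vandenberghe L.: Convex optimization. Cambridge University Press.

[Chen, Li & So (2024)] Chen H., Li J. and So A.M.-C.: Spurious stationarity and hardness results for Bregman proximal-type algorithms. arXiv:2404.08073.

[Dunn (1980)] Dunn J.C.: Newton's method and the Goldstein step-length rule for constrained minimization problems. SIAM J. Control Optim. **18**, 659-674.

[Giordan et al. (2014)] Giordan M., Vaggi F. and Wehrens R.: On the maximization of likelihoods belonging to the exponential family using ideas related to the Levenberg-Marquardt approach. arXiv:1410.0793.

[Hoffman (1952)] Hoffman A.J.: On approximate solutions of systems of linear inequalities. J. Res. Nat. Bur. Standards **49**, 263-265.

[Jarre & Toint (2016)] Jarre F. and Toint Ph.L.: Simple examples for the failure of Newton's method with line search for strictly convex minimization. Math. Programming **158**, 23-34.

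[Jørgensen (1997)] Jørgensen B.: The theory of dispersion models. Chapman and Hall, London.

[Karimireddy, Stich & Jaggi (2018)] Karimireddy S.P., Stich S.U. and Jaggi M.: Global linear convergence of Newton's method without strong-convexity or Lipschitz gradients. arXiv:1806.00413.

[Kredler (1996)] Kredler Ch.: A SQP-method for linearly constrained maximum likelihood problems. In: Applied Mathematics and Parallel Computing, Festschrift for Klaus Ritter. Physica, Heidelberg.

[Levitin & Polyak (1966)] Levitin E.S. and Polyak B.T.: Constrained minimization methods. USSR Comput. Math. Math. Phys. **6**(5), 1-50.

[Mascarenhas (2008)] Mascarenhas W.F.: Newton's iterates can converge to non-stationary points. Math. Programming **112**, 327-334.

[Rockafellar (1970)] Rockafellar R.T.: Convex analysis. Princeton University Press.

[Wächter & Biegler (2000)] Wächter A. and Biegler L.T.: Failure of global convergence for a class of interior point methods for nonlinear programming. Math. Programming **88**, 565-574.
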